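# Tight Bounds on the Cost of Laziness in Zero-Sum Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A *lazy* defender in a zero-sum security game plays a minimax strategy, although the attacker best responds to the empirical distribution of only $k$ independent observations. For $m$ resources that cover at most $d$ targets each, Blum, Haghtalab, and Procaccia (2014) placed the worst-case loss from laziness between $\Omega(1/\sqrt k)$ and $O(\sqrt{\ln(mdk)/k})$. We show that, with utilities in $[0,1]$, it is $\Theta(\min\{1,\sqrt{\ln(2md)/k}\})$ for all $m,d,k$, and we determine it within a factor $1+o(1)$ as $md\to\infty$, uniformly in $k$. We also obtain both kinds of estimate for each game value $v\in(0,1)$ separately. When $v\le 1/k$, the loss is only $O(\ln(2mdk)/k)$. These lower bounds hold for every minimax strategy of the games we construct, and the matching upper bounds allow the attacker to stop adaptively at any time after $k$ observations.

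## Introduction

In a Stackelberg security game, a defender commits to a random deployment of resources, and an attacker picks a target after studying that deployment (Tambe 2012). The usual algorithms treat the attacker as knowing the coverage probabilities exactly. An attacker who estimates them from finitely many observations makes mistakes, and a defender who knows the number of observations can plan around those mistakes (An et al. 2012; 2013).

Blum, Haghtalab, and Procaccia (2014), henceforth BHP, asked how much such planning is worth in zero-sum games. Their main theorem bounds its value by $O(\sqrt{\ln(mdk)/k})$, where $k$ is the number of observations, $m$ is the number of resources, and $d$ is the number of targets that one resource can cover. They also gave a lower bound of $\Omega(1/\sqrt{k})$, and a constant lower bound when $2md\ge\binom{2k}{k}$. These results leave the joint dependence on $md$ and $k$ open. They also treat a defender who can stop half of all attacks in the same way as one who can stop very few.

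We close this gap, and describe how the answer depends on the value of the game.

### Results and Implications

The *loss* of a strategy is the amount by which it falls short of the best strategy against an attacker with $k$ observations. We scale the defender's utilities to $[0,1]$. On BHP's scale of $[-1,1]$, all losses double. Let $\mathrm{kl}$ denote binary relative entropy.

**Theorems 1 and 2 (informal).** *Fix $m,d,k\ge1$ and $0<v<1$, and let $u\in(v,1)$ solve*

$$k\,\mathrm{kl}(v\|u)=\ln\frac{e\,md}{u}.$$

*Among zero-sum security games with these parameters and value $v$, the worst-case loss of a minimax strategy is within absolute constant factors of $u-v$. The ratio of the two tends to $1$ whenever $md/u\to\infty$.*

Theorem 3 turns this into explicit rates.

1. Over all values, the worst-case loss is $\Theta(\min\{1,\sqrt{\ln(2md)/k}\})$. It never exceeds $\sqrt{\ln(4e\,md)/(2k)}$, and this bound has the optimal leading constant when $1\ll\ln(md)\ll k$.
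2. As $md\to\infty$, the worst-case loss is $(1+o(1))\Psi(\ln(md)/k)$, uniformly in $k$. Here $\Psi$ is the optimal function in Pinsker's inequality.
3. For games of value $v\in(0,1)$, the worst-case loss has order
$$\min\left\{1-v,\ \sqrt{\frac{v(1-v)\lambda}{k}}+\frac{\lambda}{k}\right\},\qquad \lambda=\ln\big(e\,md\,\min\{k,1/v\}\big).$$

The third statement matters when resources are scarce. If utility is the probability of intercepting the attack, then $v\le md/n$ for $n$ targets. Once $v\le1/k$, our guarantee is of the order of the *square* of BHP's bound.

We give two extensions. The upper bound remains valid when the attacker decides adaptively when to stop, provided that he takes at least $k$ observations. And for each fixed nontrivial system of schedules, the worst loss over utilities and minimax strategies is determined, up to constants, by a VC dimension (Theorem 4). For patrols that cover intervals of a line, this removes the dependence on $d$.

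### Related Work

The closest work is BHP's. We use their model and their comparison of both defenders with the value of the game (Lemma 1). Our lower bound develops two of their ideas: adding targets with small stakes, and covering many targets so that one of them looks neglected. An et al. (2012; 2013) introduced models of limited and costly surveillance with Bayesian attackers, and gave algorithms for them.

Muthukumar and Sahai (2019) study finitely observed commitments in general-sum games. They bound the leader's gain over the Stackelberg value by $O(1/\sqrt k)$, with a factor that depends on the payoffs and grows polynomially with the dimensions of the game. Karabag et al. (2023) study the related question of what a leader loses when her strategy must be inferred during repeated play.

On the statistical side, Cohen and Kontorovich (2023) and Blanchard and Voráček (2024) give dimension-free bounds on the largest error among many empirical frequencies. Combining BHP's argument with inequality (8) of Cohen and Kontorovich, or with the classical VC bound quoted below, already yields the order $O(\sqrt{\ln(2md)/k})$. We therefore claim no new technique for the removal of $\ln k$ alone. Our contributions are the sharp upper bound for each value, and the games that match it. A large estimation error does not by itself give a lower bound, because the lazy defender may profit from that error too.

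The function $\Psi$ is, up to normalization, the inverse of Vajda's (1970) tight lower bound on relative entropy; see also Fedotov, Harremoës, and Topsøe (2003).

## Preliminaries

A *security game* has a set $T$ of $n$ targets and $m$ resources. Each resource has a collection of allowed *schedules*, which are subsets of $T$ of size at most $d$. A pure strategy gives every resource an allowed schedule and covers their union. We write $\mathcal F$ for the family of sets covered by pure strategies, and put

$$s=md.$$

A *strategy* $S$ is a distribution over pure strategies. Its coverage probabilities $p_t(S)$ satisfy $\sum_t p_t(S)\le s$.

An attack on $t$ gives the defender $c_t$ if $t$ is covered and $a_t$ otherwise, where $0\le a_t\le c_t\le1$. Her expected utility is

$$U(S,t)=a_t+(c_t-a_t)p_t(S).$$

All games in this paper are *zero-sum*, so the attacker's best response $b(S)$ minimizes $U(S,\cdot)$. Ties are broken by any fixed rule. The *value* is $v=\max_S\min_tU(S,t)$, and a strategy attaining it is *minimax*.

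The attacker sees independent draws from $S$. Let $\hat S_i$ be the empirical distribution of the first $i$ draws, and define

$$W_k(S)=\mathbb E\,U(S,b(\hat S_k)),\qquad \mathrm{Loss}_k(S)=\sup_{S'}W_k(S')-W_k(S).$$

BHP's main theorem bounds $\mathrm{Loss}_k(S^*)$ for a minimax strategy $S^*$. Let $\Gamma(m,d,k,v)$ be the supremum of this quantity over games with parameters $m,d$ and value $v$, and over their minimax strategies. Let $\Gamma(m,d,k)=\sup_{v\in[0,1]}\Gamma(m,d,k,v)$. The number of targets is unrestricted, and all constants in asymptotic notation are absolute.

The relative entropy $\mathrm{kl}(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$ is jointly convex. For $0\le x<y<1$,

$$\mathrm{kl}(x\|y)=\int_x^y\frac{z-x}{z(1-z)}\,\mathrm dz=\int_0^{\rho}\frac{\rho-w}{(\omega_y-w)(1+w)}\,\mathrm dw,\tag{1}$$

where $\rho=(y-x)/(1-y)$ and $\omega_y=y/(1-y)$. The first form follows by differentiating in $y$, and the second by substituting $z=y-(1-y)w$. For $\kappa\ge0$, let

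$$\Psi(\kappa)=\sup\{y-x:\ 0\le x\le y<1,\ \mathrm{kl}(x\|y)\le\kappa\}.$$

This function is nondecreasing, and it is concave by joint convexity. Pinsker's inequality gives $\Psi(\kappa)\le\sqrt{\kappa/2}$. Taking $y=1/2$ shows that $\Psi(\kappa)\sim\sqrt{\kappa/2}$ as $\kappa\to0$.

For $0<v<1$, define $u\in(v,1)$, $\ell$, and $\Delta$ by

$$\ell=k\,\mathrm{kl}(v\|u)=\ln\frac{es}{u},\qquad \Delta=u-v.\tag{2}$$

The solution exists and is unique, because $k\,\mathrm{kl}(v\|u)$ increases from $0$ to $\infty$ on $(v,1)$, while $\ln(es/u)$ is positive and decreasing. Note that $\ell>\ln(es)\ge1$. Since $z(1-z)\le u(1-v)$ on $[v,u]$, identity (1) gives

$$\frac{\ell}{k}\ge\frac{\Delta^2}{2u(1-v)},\qquad\text{and hence}\qquad u\le\max\left\{2v,\frac{8\ell}{k}\right\}.\tag{3}$$

The second inequality holds because $u>2v$ implies $\Delta>u/2$.

## Main Results

We first bound the loss in every game (Theorem 1). We then construct matching games (Theorem 2) and derive explicit rates (Theorem 3).

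### Upper Bound

**Theorem 1.** *Consider a zero-sum security game with utilities in $[0,1]$, $m$ resources, schedules of size at most $d$, and value $v$. For every $k\ge1$ and every minimax strategy $S^*$:*

*(a)* $\displaystyle \mathrm{Loss}_k(S^*)\le\Psi\left(\frac{\ln(4e\,md)}{k}\right)\le\sqrt{\frac{\ln(4e\,md)}{2k}}.$

*(b) If $0<v<1$, then* $\displaystyle\mathrm{Loss}_k(S^*)\le\left(1+\frac1\ell\right)\Delta$, *with $\ell$ and $\Delta$ as in (2).*

The proof uses three lemmas. The first records BHP's basic observations.

**Lemma 1.** *A minimax strategy earns at least $v$ whichever target is attacked. Moreover, for every strategy $S$ and every $i$, we always have $U(\hat S_i,b(\hat S_i))\le v$.*

*Proof.* The first claim is the definition of a minimax strategy. The second holds because $\hat S_i$ is itself a strategy. □

So the defender earns more than $v$ only when a target whose true utility exceeds $v$ has empirical utility at most $v$. The next lemma bounds the probability of this event, with a stronger exponent for targets that are rarely covered.

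**Lemma 2.** *Let $v<y<1$. Let $t$ be a target with $U(S,t)\ge y$, and put $p=p_t(S)$. The event that $U(\hat S_i,t)\le v$ for some $i\ge k$ has probability zero if $p=0$. Otherwise, its probability is at most*

$$\exp\big(-\max\{1,y/p\}\cdot k\,\mathrm{kl}(v\|y)\big).$$

*Proof.* Write $a=a_t$, $c=c_t$, and $\mu=U(S,t)$. If $a>v$ or $p\in\{0,1\}$, the event has probability zero. Otherwise $a\le v<\mu<c$, and $x=(v-a)/(c-a)$ lies in $[0,p)$. Let $X_i$ count the observations, among the first $i$, that cover $t$. The event says that $X_i\le xi$ for some $i\ge k$.

We use the standard maximal form of Chernoff's bound. With $0^0=1$, the likelihood ratio

$$M_i=\left(\frac xp\right)^{X_i}\left(\frac{1-x}{1-p}\right)^{i-X_i}$$

is a nonnegative martingale of mean one. If $i\ge k$ and $X_i\le xi$, then $M_i\ge e^{k\,\mathrm{kl}(x\|p)}$. By the maximal inequality for nonnegative martingales, the event has probability at most $e^{-k\,\mathrm{kl}(x\|p)}$.

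It remains to bound $\mathrm{kl}(x\|p)$ from below. Apply the data-processing inequality to the channel that sends $0$ to $\mathrm{Bernoulli}(a)$ and $1$ to $\mathrm{Bernoulli}(c)$. This gives

$$\mathrm{kl}(x\|p)\ge\mathrm{kl}(v\|\mu)\ge\mathrm{kl}(v\|y),$$

which settles the case $p\ge y$. Now suppose that $p<y$. We have

$$\omega_p\ \ge\ \rho':=\frac{p-x}{1-p}=\frac{\mu-v}{c-\mu}\ \ge\ \frac{y-v}{1-y}=:\rho.$$

Also $\omega_p\le(p/y)\omega_y$, so $\omega_p-w\le(p/y)(\omega_y-w)$ for all $w\ge0$. By (1),

$$\mathrm{kl}(x\|p)=\int_0^{\rho'}\frac{(\rho'-w)\,\mathrm dw}{(\omega_p-w)(1+w)}\ge\frac yp\int_0^{\rho}\frac{(\rho-w)\,\mathrm dw}{(\omega_y-w)(1+w)}=\frac yp\,\mathrm{kl}(v\|y).\qquad\square$$

This lets us charge each target in proportion to its coverage. The step rests on the inequality

$$r\,e^{-\max\{1,r\}D}\le e^{-D}\qquad(r>0,\ D\ge1),\tag{4}$$

which is immediate for $r\le1$ and follows from $r\le e^{r-1}$ for $r>1$.

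**Lemma 3.** *For any strategy $S$, let $Y=\max_{i\ge k}U(S,b(\hat S_i))$. If $v<y<1$ and $D=k\,\mathrm{kl}(v\|y)\ge1$, then*

$$\Pr(Y\ge y)\le\frac sy\,e^{-D}.$$

*Proof.* By Lemma 1, if $Y\ge y$, then the event of Lemma 2 occurs for some target $t$ with $U(S,t)\ge y$. By Lemma 2 and (4) with $r=y/p_t(S)$, the probability for target $t$ is at most $(p_t(S)/y)e^{-D}$. This bound also holds when $p_t(S)=0$. Now sum over $t$. □

*Proof of Theorem 1.* We have $W_k(S^*)\ge v$, and $W_k(S)\le\mathbb EY$ for every $S$. It therefore suffices to bound $\mathbb EY-v$ for an arbitrary strategy $S$.

We begin with (b). For $u\le y<1$, convexity gives $k\,\mathrm{kl}(v\|y)\ge\ell(y-v)/\Delta>1$. Since $(s/u)e^{-\ell}=1/e$, Lemma 3 yields

$$\Pr(Y\ge y)\le\frac su\,e^{-\ell(y-v)/\Delta}\le e^{-\ell(y-u)/\Delta}.$$

Hence $\mathbb EY\le u+\int_u^1\Pr(Y\ge y)\,\mathrm dy\le u+\Delta/\ell$, as required.

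For (a), fix $z\ge0$, and put $L=\ln(4s)+z>1$ and $g(z)=\Psi(L/k)$. We claim that

$$\Pr(Y-v>g(z))\le e^{-z}.\tag{5}$$

This is trivial if $v+g(z)\ge1$. Otherwise take $y\in(v+g(z),1)$, and let $\delta=y-v$ and $D=k\,\mathrm{kl}(v\|y)$. Since $\delta>\Psi(L/k)$, we have $D>L$.

If $y<1/4$, we can say more. In that case $y-w\le4y(\frac14-w^2)$ for $0\le w\le\delta$, so the first integral in (1) gives

$$D\ge k\int_0^\delta\frac{\delta-w}{y-w}\,\mathrm dw\ge\frac{k}{4y}\int_0^\delta\frac{\delta-w}{\frac14-w^2}\,\mathrm dw=\frac{k}{4y}\,\mathrm{kl}\left(\tfrac12-\delta\,\big\|\,\tfrac12\right)>\frac{L}{4y}.$$

The last step again uses $\delta>\Psi(L/k)$. In all cases, then, $D\ge\max\{1,r\}L$ for $r=1/(4y)$. Lemma 3 and (4) give

$$\Pr(Y\ge y)\le4s\,r\,e^{-\max\{1,r\}L}\le4s\,e^{-L}=e^{-z}.$$

Letting $y$ decrease to $v+g(z)$ proves (5).

Because $g$ is concave and nondecreasing, there is a $\beta\ge0$ such that $g(z)\le g(1)+\beta(z-1)$ for all $z\ge0$. By (5), $Y-v$ is stochastically dominated by $g(1)+\beta(Z-1)$, where $Z$ is exponential with mean one. Thus $\mathbb EY-v\le g(1)=\Psi(\ln(4es)/k)$. □

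### Lower Bound

Theorem 1(b) is tight up to a constant factor for all parameters, and up to a factor $1+o(1)$ as $\ell\to\infty$. No choice among minimax strategies avoids this loss.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $m,d,k\ge1$ and $0<v<1$, there is a zero-sum security game with utilities in $[0,1]$, $m$ resources, schedules of size at most $d$, and value $v$, in which every minimax strategy $S^*$ satisfies $W_k(S^*)=v$ and*

$$\mathrm{Loss}_k(S^*)\ge\max\left\{c_0,\ 1-\frac{100\ln(2\ell)}{\ell}\right\}\Delta.$$

The game has two kinds of targets. *Lures* have high stakes, and a defender who knows $k$ protects enough of them well that one is likely to look weak. *Sinks* have tiny stakes, and force a minimax defender to spend her spare coverage on them.

The next lemma chooses the coverage of the lures. It uses an inequality of Alfers and Dinges (1984), in the form proved by Zubkov and Serov (2013). For $0<p<1$ and an integer $1\le j<kp$,

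$$\Pr(\mathrm{Bin}(k,p)\le j)\ge\Phi\big(-\sqrt{2D}\big),\qquad D=k\,\mathrm{kl}(j/k\,\|\,p),$$

where $\Phi$ is the standard normal distribution function. For $z\ge0$ we have $\Phi(-z)\ge e^{-z^2/2}/(\sqrt{2\pi}(1+z))$, by the Mills ratio bound of Birnbaum (1942). Therefore

$$\Pr(\mathrm{Bin}(k,p)\le j)\ge\frac{e^{-D}}{\sqrt{2\pi}\,(1+\sqrt{2D})}.\tag{6}$$

This also holds for $j=0$, where the probability equals $e^{-D}$.

**Lemma 4.** *Let $0<v<1$ and $1/(2\ell)\le\gamma\le1/2$. Define*

$$j=\lceil kv\rceil-1,\quad x=\frac jk,\quad\theta=\frac{(1-\gamma)\Delta}{1-v},\quad p=x+\theta(1-x),\quad N=s\lfloor1/p\rfloor.$$

*Then $\alpha=\Pr(\mathrm{Bin}(k,p)\le j)$ satisfies*

$$N\alpha\ge\frac{e^{\gamma\ell}}{900\,\ell^{5/2}}.$$

*Proof.* We have $0\le x<v$, $0<\theta<1-\gamma$, and $x<p\le v+\theta(1-v)\le u$. For $0\le z<1$, put

$$f(z)=\mathrm{kl}\big(z\,\|\,z+\theta(1-z)\big)=(1-z)\ln\frac1{1-\theta}-z\ln\left(1-\theta+\frac\theta z\right),$$

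where the last term is zero at $z=0$. By convexity, $kf(v)=k\,\mathrm{kl}(v\|v+(1-\gamma)\Delta)\le(1-\gamma)\ell$.

We next bound the effect of rounding $v$ down to $x$. Let $\xi=k(v-x)$, so that $0<\xi\le\min\{1,kv\}$. The function $\ln(1-\theta+\theta/z)$ is decreasing in $z$, and is at most $\ln(u/v)$ at $z=v$. Hence

$$k\big(f(x)-f(v)\big)\le\xi\ln\frac1{1-\theta}+\xi\ln\frac uv.$$

The first term is at most $\ln(1/\gamma)\le\ln(2\ell)$. By (3), $u/v\le\max\{2,8\ell/(kv)\}\le8\ell/\xi$. Since $\xi\ln(8\ell/\xi)$ increases on $(0,1]$, the second term is at most $\ln(8\ell)$. Consequently,

$$D:=k\,\mathrm{kl}(x\|p)=kf(x)\le(1-\gamma)\ell+\ln(16\ell^2)\le4\ell.$$

Now (6) gives

$$\alpha\ge\frac{e^{-D}}{10\sqrt\ell}\ge\frac{e^{-(1-\gamma)\ell}}{160\,\ell^{5/2}}.$$

Finally, $N\ge s/(2p)\ge s/(2u)=e^\ell/(2e)$, and $320e<900$. □

*Proof of Theorem 2.* Take $\gamma,j,x,\theta,p,N,\alpha$ as in Lemma 4, with $\gamma$ to be fixed at the end. Choose $\bar x$ and $\eta$ such that

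$$x<\bar x<\min\{v,p\},\qquad0<\eta<\min\left\{v,\ (1-v)\frac{\bar x-x}{1-\bar x}\right\}.$$

Since $0<N\bar x<Np\le s$, the number $\beta=1-N\bar x/s$ lies in $(0,1)$. The game has the targets listed in Table 1, and all of their utilities lie in $[0,1]$.

| Type | Number of targets | Defender's utility at coverage $q$ |
|---|---|---|
| Lure | $N$ | $v+(1-v)\dfrac{q-\bar x}{1-\bar x}$ |
| Sink | $s$ | $v+\eta(q-\beta)$ |

Table 1: The game of Theorem 2. Setting $q=0$ gives $a_t$, and setting $q=1$ gives $c_t$.

Every resource may cover any set of at most $d$ targets. Thus $\mathcal F$ consists of all sets of size at most $s$, and the feasible coverage vectors are exactly those $q\in[0,1]^T$ with $\sum_tq_t\le s$.

*The lazy defender.* A strategy gives utility at least $v$ at every target exactly when it covers each lure with probability at least $\bar x$ and each sink with probability at least $\beta$. These requirements sum to $N\bar x+s\beta=s$. So they can be met, and only with equality. It follows that the value is $v$, and that every minimax strategy gives utility exactly $v$ at every target. In particular, $W_k(S^*)=v$.

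*A better strategy.* Divide the lures into $s$ groups of size $\lfloor1/p\rfloor$. Independently for each group, let $S$ cover at most one lure, choosing each with probability $p$. No sink is ever covered.

Within a group, the numbers of observations that cover the different lures are coordinates of a multinomial vector. Such coordinates are negatively associated, so the probability that they all exceed $j$ is at most the product of the individual probabilities (Joag-Dev and Proschan 1983). The groups are independent. Hence, with probability at least $1-(1-\alpha)^N\ge1-e^{-N\alpha}$, some lure is covered in at most $j$ observations.

Such a lure has empirical coverage at most $x$, and so has empirical utility below $v-\eta$. Every sink has empirical utility $v-\eta\beta>v-\eta$. On this event the attacker therefore chooses a lure, and every lure has true coverage $p>\bar x$. On the complementary event, the defender earns at least $v-\eta$. Thus

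$$W_k(S)-v\ge\big(1-e^{-N\alpha}\big)(1-v)\frac{p-\bar x}{1-\bar x}-\eta.$$

As $\bar x\downarrow x$ and $\eta\downarrow0$, the right side tends to $(1-e^{-N\alpha})(1-\gamma)\Delta>0$. We can therefore fix $\bar x$ and $\eta$ so that every minimax strategy satisfies

$$\mathrm{Loss}_k(S^*)\ge(1-\gamma)^2\big(1-e^{-N\alpha}\big)\Delta.\tag{7}$$

*The choice of $\gamma$.* With $\gamma=1/2$, Lemma 4 bounds $N\alpha$ below by a positive absolute constant, because $\inf_{\ell\ge1}e^{\ell/2}\ell^{-5/2}>0$. Then (7) gives the bound $c_0\Delta$.

The other bound is vacuous unless $4\ln(2\ell)/\ell\le1/2$. In that case take $\gamma=4\ln(2\ell)/\ell$. Lemma 4 gives $N\alpha\ge16\ell^{3/2}/900\ge\ell/60$, so the coefficient of $\Delta$ in (7) is at least

$$1-\frac{8\ln(2\ell)}\ell-\frac{60}\ell\ge1-\frac{100\ln(2\ell)}\ell.$$

We use whichever choice gives the larger bound. □

### Explicit Rates

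**Theorem 3.** *For zero-sum security games with utilities in $[0,1]$, and all $m,d,k\ge1$:*

*(a) For $0<v<1$ and $\lambda=\ln(e\,md\,\min\{k,1/v\})$,*

$$\Gamma(m,d,k,v)=\Theta\left(\min\left\{1-v,\ \sqrt{\frac{v(1-v)\lambda}k}+\frac\lambda k\right\}\right).$$

*(b)* $\displaystyle\Gamma(m,d,k)=\Theta\left(\min\left\{1,\sqrt{\frac{\ln(2md)}k}\right\}\right).$

*(c) As $md\to\infty$, uniformly in $k$,*

$$\Gamma(m,d,k)=\left(1+O\left(\frac{\ln\ln(md)}{\ln(md)}\right)\right)\Psi\left(\frac{\ln(md)}k\right).$$

*Proof.* (a) Theorems 1 and 2 give $\Gamma(m,d,k,v)=\Theta(\Delta)$, so we estimate $\Delta$. Clearly $\Delta\le1-v$. By (3), $\Delta^2\le2(v+\Delta)(1-v)\ell/k$, which implies

$$\Delta\le\sqrt{2v(1-v)\ell/k}+2\ell/k.$$

In the other direction, there is nothing to prove if $\Delta>(1-v)/2$. Otherwise, for $z\in[v,u]$,

$$z(1-z)\ge\frac{v(1-v)}2\qquad\text{and}\qquad\frac{z-v}{z(1-z)}=\frac{z-v}z+\frac{z-v}{1-z}\le2.$$

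By (1), these give $\Delta\ge\sqrt{v(1-v)\ell/k}$ and $\Delta\ge\ell/(2k)$, respectively. This proves (a) with $\ell$ in place of $\lambda$.

To compare the two, put $\bar v=\max\{v,1/k\}$, so that $\lambda=\ln(es/\bar v)\ge1$. In the first case above $u>1/2$, and in the second $u\ge\max\{v,1/(2k)\}$. Thus $u\ge\bar v/2$ in both. By (3), $u\le8\ell\bar v$. It follows that $\ell\le\lambda+\ln2$ and $\lambda\le\ell+\ln(8\ell)$, so $\ell=\Theta(\lambda)$.

(b) The upper bound follows from Theorem 1(a) and $\Psi\le1$. The lower bound follows from part (a) with $v=1/2$.

(c) Theorem 1(a), concavity, and $\Psi(0)=0$ give

$$\Gamma(m,d,k)\le\frac{\ln(4es)}{\ln s}\,\Psi\left(\frac{\ln s}k\right).$$

For the lower bound, take $0<x<y<1$ with $\mathrm{kl}(x\|y)\le(\ln s)/k$, and set $v=x$. Since $k\,\mathrm{kl}(v\|u)=\ell>\ln s$, we have $\Delta>y-x$. Theorem 2 and $\ell>\ln s$ then give

$$\Gamma(m,d,k)\ge\left(1-O\left(\frac{\ln\ln s}{\ln s}\right)\right)(y-x).$$

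Take the supremum over such pairs. Omitting $x=0$ does not change the supremum that defines $\Psi$, because increasing $x$ slightly decreases $\mathrm{kl}(x\|y)$. □

Part (a) also has a multiplicative consequence. BHP show that the ratio between the two defenders' utilities can be infinite when utilities take both signs. For utilities in $[0,1]$, $0<v\le1/2$, and $\epsilon$ below an absolute constant, part (a) shows that $k=\Theta(\ln(md/v)/(\epsilon^2v))$ observations are necessary and sufficient to guarantee a ratio of at most $1+\epsilon$. Necessity uses the fact that $W_k(S^*)=v$ in Theorem 2.

## Extensions

We now revisit two features of the model: the fixed number of observations, and the description of the schedules by their size alone.

### Adaptive vs. Fixed Surveillance

Suppose that the attacker follows any rule that stops at an almost surely finite time $\tau\ge k$, and then attacks $b(\hat S_\tau)$ against a fresh draw from $S$. The proof of Theorem 1 bounds $\mathbb EY$, and $U(S,b(\hat S_\tau))\le Y$. Both parts of the theorem therefore hold unchanged, even in comparison with a defender who knows the stopping rule. Since $\tau=k$ is one such rule, the lower bound also applies to this class of attackers.

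The attacker may also have a prior. Suppose that after $i$ observations he best responds to $(i\hat S_i+\nu S_0)/(i+\nu)$, for a fixed strategy $S_0$. This is the posterior mean under a Dirichlet prior of total weight $\nu$. It is itself a strategy, so the attacked target $t$ has utility at most $v$ under it. As utilities are nonnegative, $U(\hat S_i,t)\le v(1+\nu/k)$ for all $i\ge k$. Our bound on $\mathbb EY$ used $v$ only as an upper bound on this empirical utility. Hence Theorem 1(a) holds with an additional term $\nu v/k$.

### Given vs. Worst-Case Schedules

Theorem 2 allows all schedules of size at most $d$, whereas a particular application may allow far fewer. Say that $F_1,\dots,F_r\in\mathcal F$ are *shattered* if, for every $I\subseteq\{1,\dots,r\}$, some target lies in exactly those $F_i$ with $i\in I$. Let $V$ be the largest size of a shattered collection. This is the VC dimension of the targets, viewed as Boolean functions on $\mathcal F$. Each of $r$ shattered sets contains at least $2^{r-1}$ targets, so $V\le\log_2(2md)$.

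**Theorem 4.** *Fix the targets, resources, and schedules, with $n\ge2$ and $|\mathcal F|\ge2$. For every $k\ge1$, the supremum of $\mathrm{Loss}_k(S^*)$, over zero-sum utilities in $[0,1]$ and over minimax strategies $S^*$, is*

$$\Theta\left(\min\left\{1,\sqrt{\frac{V+1}k}\right\}\right).$$

Unlike Theorem 2, this lower bound concerns the worst minimax strategy, rather than every minimax strategy.

*Proof.* By Lemma 1, $W_k(S)\le v+\mathbb E\max_t|p_t(S)-p_t(\hat S_k)|$. For a class of Boolean functions of VC dimension $V\ge1$, the expected largest deviation of an empirical mean of $k$ independent samples is $O(\sqrt{V/k})$ (Dudley 1978; see Vershynin 2018, Theorem 8.3.23). If $V=0$, all targets define the same function, and the expected deviation is at most $1/\sqrt k$. Since the loss is at most $1$, the upper bound follows.

For the lower bound, first suppose that $V\ge3$. Put $h=\min\{k,\lfloor(V-1)/2\rfloor\}$ and $\delta=\sqrt{h/k}\le1$. Take shattered sets $F_0,F_1,\dots,F_{2h}$. For each way of selecting one set from every pair $(F_{2i-1},F_{2i})$, choose a target that lies in $F_0$ and in the selected sets, and in none of the others. These targets are the lures, and have $a_t=0$ and $c_t=1$. Give one other target the constant utility $1/2-\delta/8$, and give all remaining targets the constant utility $1$.

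The pure strategy that covers $F_0$ protects every lure. So the value is $v=1/2-\delta/8$, and this strategy is minimax. It is observed without error, and earns exactly $v$.

Now let $S$ be uniform over $F_1,\dots,F_{2h}$. Every lure has true utility $1/2$, and no target has true utility below $v$. Let $K_i$ count the observations of $F_i$, and put

$$Z_i=K_{2i-1}-K_{2i},\qquad B=\frac1k\sum_{i=1}^h|Z_i|.$$

The least empirical coverage of a lure is $(1-B)/2$.

Each $Z_i$ is a sum of $k$ independent symmetric variables in $\{-1,0,1\}$, and has variance $\sigma^2=k/h\ge1$. Thus $\mathbb EZ_i^4\le\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives

$$\mathbb E|Z_i|\ge\frac{(\mathbb EZ_i^2)^{3/2}}{(\mathbb EZ_i^4)^{1/2}}\ge\frac\sigma2.$$

Hence $\mathbb EB\ge\delta/2$, while $\mathbb EB^2\le\delta^2$ by Cauchy–Schwarz. The Paley–Zygmund inequality yields $\Pr(B>\delta/4)\ge1/16$. On that event some lure has empirical utility below $v$, so a lure is attacked and the defender earns $v+\delta/8$. Therefore $W_k(S)\ge v+\delta/128$.

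If $V\le2$, choose $F_1,F_2\in\mathcal F$ and a target $t\in F_1\setminus F_2$. Repeat the construction with $h=1$, $F_0=F_1$, and $t$ as the only lure. By symmetry, given $B$, its empirical coverage equals $(1-B)/2$ with probability at least $1/2$. The loss is therefore at least $\delta/256$.

In both cases $h\ge\min\{k,(V+1)/5\}$, which completes the proof. □

**Example 1.** Let the targets lie on a line, and let every schedule be an interval. Any $V$ pure strategies use at most $mV$ intervals, whose endpoints cut the line into at most $2mV+1$ pieces. Shattering requires $2^V\le2mV+1$, so $V=O(\ln(2m))$. The loss is thus $O(\sqrt{\ln(2m)/k})$, however long the intervals are.

## Discussion

In a zero-sum game, a defender gains from limited surveillance only when a well-protected target looks weak. Equation (2) describes the best possible use of this effect. The defender can afford about $md/u$ lures of utility $u$, and each appears to have utility at most $v$ with probability roughly $e^{-k\,\mathrm{kl}(v\|u)}$. She can raise $u$ until about one such error is expected.

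Two limitations remain. When $md$ and $v$ are fixed and only $k$ grows, $\ell$ stays bounded, so our results give the order of the loss but not its leading constant. Our guarantees also require the game to be zero-sum, and BHP's general-sum counterexample shows that this assumption cannot simply be dropped. It would be interesting to find the leading constant for fixed $md$, and to characterize, for given schedules, the loss of the *best* minimax strategy.
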